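# Sharp out-of-distribution risk bounds for neural operators under Gaussian sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators are often evaluated on inputs whose law differs from the training law. Lara Benitez, Furuya, Faucher, Kratsios, Tricoche and de Hoop bounded the resulting risk under Gaussian sampling. Their sampling error decays more slowly than every power of the sample size $N$, and they left lower bounds open. We determine the optimal rate for their hypothesis classes. For Lipschitz kernels on a $d$-dimensional domain, Lipschitz losses and a Wasserstein shift $\varepsilon$, the worst-case gap between out-of-distribution and empirical risk has order $\varepsilon+r_N$. Here $r_N$ has order $N^{-1/2}$ for $d=1$, $\sqrt{\log N/N}$ for $d=2$, and $N^{-1/d}$ for $d\ge3$. For ReLU networks the lower bound holds under every infinite-dimensional centered Gaussian measure, and $r_N$ is also the minimax excess risk. We further obtain sharp rates for Sobolev kernels, the sharp order of the Rademacher complexity, and a necessary and sufficient condition for stochastic depth to control the gap at all depths.

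## 1. Introduction

Neural operators [2] approximate maps between function spaces, such as the map from a wave speed to the solution of the Helmholtz equation. Their training inputs are commonly drawn from a Gaussian random field, while their test inputs come from another law. One would like to know how many samples are needed before the training error controls the test error.

Lara Benitez et al. [1] studied this question for standard neural operators and for a sequential architecture with stochastic depth [3]. Their main theorem concerns a test law $\nu$ within Wasserstein distance $\varepsilon$ of the training law. It states that, with probability $1-\delta$, every network $G$ satisfies

$$
\mathcal L_\nu(G)-\bar L\,\widehat{\mathcal L}_N(G)\le \bar L\Big(\varepsilon+C_\mu\,\psi^{-1}(\log N)+\Sigma\sqrt{2\log(1/\delta)/N}\Big). \tag{1}
$$

Here $\mathcal L_\nu$ and $\widehat{\mathcal L}_N$ are the test and empirical risks, and $\bar L$ is a product of Lipschitz constants. The Gaussian measure enters through its small ball function $\psi$ and its weak variance $\Sigma$. Under their hypotheses, $\psi^{-1}(\log N)$ decays more slowly than any power of $N$. For the planar Brownian sheet it has order $\log\log N/\sqrt{\log N}$.

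For bounded inputs, [1] also bounds the Rademacher complexity by $O(N^{-1/(\hat d+1)})$, where $\hat d\ge 2d$ is a doubling dimension. We replace both rates by optimal ones.

### Our contributions

(a) We prove (1) with coefficient one on the empirical risk and with a polynomial rate $r_N$ in place of $\psi^{-1}(\log N)$ (Theorem 3.1). No small ball assumption is needed. In dimension two, the setting of the Helmholtz experiments in [1], the rate is $\sqrt{\log N/N}$.

(b) We prove matching lower bounds, including the logarithm in dimension two (Theorem 3.2). They hold for each fixed infinite-dimensional Gaussian measure, and the rate in $N$ is optimal among all estimators.

(c) We show that, for the Gaussian examples of [1], the rate in (1) is optimal if kernel regularity is dropped (Proposition 3.3).

(d) We find the sharp order of the Rademacher complexity, and we characterize the stochastic depth schedules that control the gap at all depths (Section 4).

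## 2. Networks and hypothesis classes

Let $D\subset\mathbb R^d$ be nonempty, bounded and open. Put $\mathcal X=L^2(D;\mathbb R^{d_a})$ and $\mathcal Y=L^2(D;\mathbb R^{d_u})$. Matrices $W$ and the activation $\sigma$ act pointwise, and $(Kv)(x)=\int_D\mathsf k(x,y)v(y)\,dy$. All channel dimensions are fixed and at most $m$. We use the two architectures analyzed in [1, Section 8].

**Standard neural operators.** The class $\mathscr N$ consists of the maps

$$
G=(W_L+K_L)\circ\sigma(W_{L-1}+K_{L-1})\circ\cdots\circ\sigma(W_0+K_0).
$$

**Sequential neural operators.** The class $\widetilde{\mathscr N}$ consists of compositions, over $l=0,\dots,L$, of the blocks

$$
(Z_l\,\mathrm{Id}+X_lf_l)\circ(Z_l\,\mathrm{Id}+X_l\,\sigma\circ K_l),\qquad f_l=W_{l,M}\circ\sigma W_{l,M-1}\circ\cdots\circ\sigma W_{l,0}.
$$

Either $Z_l\equiv0$ and $X_l\equiv1$, or $Z_l\equiv1$ and $X_l\in\{0,1\}$ with $X_0=1$. The switches $X_l$ are fixed until Section 4.3.

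Each class contains all networks whose parameters satisfy the following two assumptions.

**Assumption 2.1 (Norms).** The activation is $C_\sigma$-Lipschitz. Every matrix satisfies $\|W\|_{\rm op}\le C_w$, and every integral operator satisfies $\|K\|_{\rm HS}\le C_k$.

**Assumption 2.2 (Kernels).** One of the following conditions is imposed on all kernels.

**(L)** Every entry of $\mathsf k$ is bounded by $C_\alpha$ and is $C_\beta$-Lipschitz on $D\times D$.

**(S)** For a fixed orthonormal basis $(e_j)$ of $L^2(D)$ and fixed weights $1=\lambda_1\ge\lambda_2\ge\dots>0$,

$$
\sum_{\iota,\iota'}\int_D\|\mathsf k_{\iota\iota'}(\cdot,y)\|_\lambda^2\,dy\le B^2,\qquad \|v\|_\lambda^2:=\sum_j\frac{\langle v,e_j\rangle^2}{\lambda_j}.
$$

All these constants are positive. Condition (L) is the one used in [1]. Condition (S) asks for regularity in the output variable only. By Lemma A.1, (L) implies (S) with $\lambda_j=j^{-2/d}$ and $B=C_Dm(C_\alpha+C_\beta)$. We use these values whenever (L) is imposed.

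**Gains.** A network computes its intermediate states by three operations: applying $\sigma$, adding two states, and applying a trainable linear map. List the trainable maps in order of evaluation as $A_1,\dots,A_T$, and let $c_t\in\{C_w,C_k\}$ be the norm bound for $A_t$. Assign each state a *gain*, starting from the input $a$, by

$$
g(a)=1,\quad g(\sigma v)=C_\sigma g(v),\quad g(v+v')=g(v)+g(v'),\quad g(A_tv)=c_tg(v).
$$

The gain $\Lambda$ of the output is the Lipschitz bound of [1]:

$$
\begin{aligned}
\mathscr N:&\quad \Lambda=(C_w+C_k)^{L+1}C_\sigma^L, && T=2(L+1);\\
\widetilde{\mathscr N}:&\quad \Lambda=\prod_l(Z_l+X_lC_w^{M+1}C_\sigma^M)(Z_l+X_lC_kC_\sigma), && T=(M+2)\sum_lX_l.
\end{aligned}
$$

Let $b$ be the least number such that, at input $0$, every state satisfies $\|v\|\le b\,g(v)$ for all parameters obeying Assumption 2.1. It is finite, and it vanishes when $\sigma(0)=0$.

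## 3. Out-of-distribution risk under Gaussian sampling

### 3.1. Preliminaries

Products of Hilbert spaces carry their Hilbert norm. Let $\mathscr G$ be $\mathscr N$ or $\widetilde{\mathscr N}$, and let $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ be $L_\ell$-Lipschitz. Let $(a_i,u_i)_{i\le N}$ be independent samples from a law $\mu$ with finite first moment and input marginal $\mu_X$. Write

$$
\mathcal L_\nu(G)=\mathbb E_{(a,u)\sim\nu}\,\ell(G(a),u),\qquad \widehat{\mathcal L}_N(G)=\frac1N\sum_i\ell(G(a_i),u_i).
$$

With $\mathcal W_1$ the Wasserstein distance of order one, the *out-of-distribution gap* is

$$
\Gamma_N(\varepsilon)=\sup_{G\in\mathscr G}\ \sup_{\mathcal W_1(\nu,\mu)\le\varepsilon}\big[\mathcal L_\nu(G)-\widehat{\mathcal L}_N(G)\big].
$$

**The Gaussian model.** In this model $\mu_X$ is centered Gaussian and $u=G^\star(a)+\eta$. The operator $G^\star$ is $L^\star$-Lipschitz, and $\eta$ is independent centered Gaussian noise, possibly zero. The weak variance of $a$ is $\Sigma=\sup_{\|h\|\le1}(\mathbb E\langle a,h\rangle^2)^{1/2}$, and $\Sigma_\eta$ is defined likewise. The small ball function is $\psi(t)=-\log\mathbb P(\|a\|\le t)$.

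### 3.2. Sharp out-of-distribution bounds

Put $R_X=(\mathbb E\|a\|^2)^{1/2}$ and

$$
r_N=\Big(\frac1N\sum_{j\le N}\lambda_j\Big)^{1/2},\qquad \mathfrak C=C\,\Lambda\,T^{3/2}\Big(m+\frac{\sqrt m\,B}{C_k}\Big),
$$

where $C$ is a sufficiently large universal constant.

**Theorem 3.1 (Upper bound).** Let Assumptions 2.1 and 2.2 hold.

(i) For every $\mu$ with $R_X<\infty$,

$$
\mathbb E\,\Gamma_N(\varepsilon)\le L_\ell\big(\max\{1,\Lambda\}\,\varepsilon+\mathfrak C(R_X+b)\,r_N\big).
$$

(ii) In the Gaussian model, with probability at least $1-\delta$,

$$
\Gamma_N(\varepsilon)\le L_\ell\Big(\max\{1,\Lambda\}\,\varepsilon+\mathfrak C(R_X+b)\,r_N+\big((\Lambda+L^\star)\Sigma+\Sigma_\eta\big)\sqrt{\tfrac{2\log(1/\delta)}N}\Big).
$$

(iii) If moreover $\eta=0$, the term $\mathfrak C(R_X+b)r_N$ may be replaced by its minimum with $(\Lambda+L^\star)\,\mathbb E\,\mathcal W_1(\mu_X,\mu_X^N)$, where $\mu_X^N$ is the empirical input law.

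The rate in (1) comes from the estimate of Boissard and Le Gouic [4] for this Wasserstein distance. Part (iii) therefore retains that bound, up to a factor two, when it is the smaller one.

*Remark.* In [1] the noise may be non-Gaussian, but it is averaged out of the empirical risk. That convention is covered by applying our sampling estimate with $\eta=0$ to the $L_\ell$-Lipschitz loss $(w,u)\mapsto\mathbb E\,\ell(w,u+\eta)$. The shift term is unchanged.

**Theorem 3.2 (Lower bounds).** Let $\sigma$ be the ReLU, and let $\mu_X$ be any centered Gaussian measure with infinite-dimensional support. Let $\mathscr G$ be either class under (L), or $\mathscr N$ under (S) with $\lambda_j=O(j^{-2\kappa})$ for some $\kappa>0$. There are $c>0$ and $N_0$, depending only on $\mathscr G$ and $\mu_X$, such that the following hold for $N\ge N_0$.

(i) For each $\varepsilon\ge0$, there are a $1$-Lipschitz loss and a $1$-Lipschitz $G^\star$ such that, with $\eta=0$,

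$$
\mathbb E\,\Gamma_N(\varepsilon)\ge c\,(\varepsilon+r_N).
$$

(ii) There are a $1$-Lipschitz loss and Gaussian noise with $\mathbb E\|\eta\|^2\le1$ such that every estimator $\widehat G$, whether or not it takes values in $\mathscr G$, satisfies

$$
\sup_{\operatorname{Lip}(G^\star)\le1}\mathbb E\Big[\mathcal L_\mu(\widehat G)-\inf_{G\in\mathscr G}\mathcal L_\mu(G)\Big]\ge c\,r_N .
$$

(iii) Under (L), there are a $1$-Lipschitz loss and a $1$-Lipschitz $G^\star$ such that, with $\eta=0$, every sample admits a $G\in\mathscr G$ with

$$
\widehat{\mathcal L}_N(G)=0,\qquad \mathcal L_\mu(G)\ge cN^{-1/d}.
$$

An empirical risk minimizer has expected excess risk at most $\mathbb E\,\Gamma_N(0)$, so $r_N$ is the minimax rate. By (iii), placing a multiplier on the empirical risk, as in (1), cannot improve the exponent when $d\ge2$.

**Table 1. Rates for different kernel classes.**

| Kernels | Rademacher rate in [1], at best | Optimal order $r_N$ |
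|---|---|---|
| (L), $d=1$ | $N^{-1/3}$ | $N^{-1/2}$ |
| (L), $d=2$ | $N^{-1/5}$ | $\sqrt{\log N/N}$ |
| (L), $d\ge3$ | $N^{-1/(2d+1)}$ | $N^{-1/d}$ |
| Sobolev weights $\lambda_j=j^{-2s/d}$, $0<s\ne d/2$ | not covered | $N^{-\min\{1/2,\,s/d\}}$ |
| Sobolev weights, $s=d/2$ | not covered | $\sqrt{\log N/N}$ |

The derivation of (1) uses no kernel regularity. The next result shows that a polynomial rate requires some.

**Proposition 3.3 (No kernel regularity).** Take $\sigma$ and $\mu_X$ as in Theorem 3.2, and let $\mathscr G=\mathscr N$ be restricted by Assumption 2.1 alone. There are $c>0$, a $1$-Lipschitz loss and a $1$-Lipschitz $G^\star$ such that, with $\eta=0$, every sample of every size $N$ satisfies

$$
\Gamma_N(0)\ge c\min\{1,\psi^{-1}(\log(100N))\}.
$$

This matches the rate in (1) whenever $\psi(t)\asymp t^{-\alpha}\log^\beta(1/t)$ with $\alpha>0$, as in the examples of [1].

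### 3.3. Derivation of Theorem 3.1

For a tuple $\mathbf z=(z_1,\dots,z_N)$, put $\|\mathbf z\|_N^2=N^{-1}\sum_i\|z_i\|^2$. Operators act on tuples componentwise. Let $g_t$ be the gain of the state to which $A_t$ is applied. A *perturbed run* is an evaluation in which a vector $\xi_t$ is added to the output of each $A_t$.

**Lemma 3.4 (Stability).** Under Assumption 2.1, each state $v$ is $g(v)$-Lipschitz in $a$ and satisfies $\|v\|\le g(v)(\|a\|+b)$. If $v$ is computed using only $A_1,\dots,A_t$, its value $\tilde v$ in a perturbed run satisfies

$$
\|\tilde v-v\|\le g(v)\sum_{s\le t}\frac{\|\xi_s\|}{c_sg_s}. \tag{2}
$$

The same bounds hold for tuples in the norm $\|\cdot\|_N$.

*Proof.* The Lipschitz bound follows by induction over the operations. The norm bound then follows from the definition of $b$. Inequality (2) is preserved by sums and by $\sigma$. At the output of $A_t$, the error is at most

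$$
c_tg_t\sum_{s<t}\frac{\|\xi_s\|}{c_sg_s}+\|\xi_t\|,
$$

which is (2) for that state. ∎

The *Gaussian width* of a bounded subset $S$ of a Euclidean space is $\mathbb E\sup_{x\in S}\langle\gamma,x\rangle$, where $\gamma$ is standard Gaussian. For the next two lemmas, fix inputs $\mathbf a$ and put $R=\|\mathbf a\|_N+b$. Fix also $1$-Lipschitz functions $F_i:\mathcal Y\to\mathbb R$ with $F_i(0)=0$, and independent uniform signs $\epsilon_i$. Write

$$
Y(\mathbf o)=\frac1N\sum_i\epsilon_iF_i(o_i).
$$

The first lemma uses the same width quantity as Maurer's chain rule [5], and it approximates the network layer by layer as in Bartlett, Foster and Telgarsky [6]. Iterating [5] loses a constant factor per layer, while the entropy integral in [6] loses logarithms. We avoid both losses by approximating all layers at all scales together.

**Lemma 3.5 (Chaining through the layers).** Let each $A_t$ range over a family $\mathcal A_t$ obeying Assumption 2.1, and let $\mathsf w\ge1$. Suppose that, for every tuple $\mathbf z$, the set $\mathcal A_t\mathbf z$ spans a finite-dimensional space and has Gaussian width at most $\mathsf w\,c_t\|\mathbf z\|_N$ with respect to $\|\cdot\|_N$. Then

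$$
\mathbb E\sup_G|Y(G(\mathbf a))|\le C\Lambda R\,T^{3/2}\,\mathsf w/\sqrt N .
$$

*Proof.* By the majorizing measure theorem (Appendix A), for each $t$ and $\mathbf z$ there are maps $\pi_n^{t,\mathbf z}$ taking at most $2^{2^n}$ values such that

$$
\sum_{n\ge0}2^{n/2}\|A\mathbf z-\pi_n^{t,\mathbf z}(A\mathbf z)\|_N\le C_0\mathsf w\,c_t\|\mathbf z\|_N\qquad(A\in\mathcal A_t). \tag{3}
$$

Fix these maps once and for all. Let $n_0$ be the least integer with $2^{n_0/2}\ge4C_0\mathsf wT$.

**Construction.** For a given network, we define perturbed runs $k=0,1,\dots$ successively. Write $\mathbf v^k$ for the value of a state in run $k$, and set $\mathbf v^{-1}=0$. Let $\mathbf z_t^k$ be the input to the $t$-th trainable map, and put $\Delta_t^j=\mathbf z_t^j-\mathbf z_t^{j-1}$. In run $k$, replace $A_t\mathbf z_t^k=\sum_{j\le k}A_t\Delta_t^j$ by

$$
\sum_{j=0}^k\pi_{n_0+k-j}^{t,\Delta_t^j}\big(A_t\Delta_t^j\big). \tag{4}
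$$

Let $\xi_t^k$ be the resulting perturbation.

**Counting.** The tuples $\Delta_t^j$ in (4) are determined by the terms chosen in earlier runs and at earlier maps of run $k$. Given those choices, the $j$-th term has at most $2^{2^{n_0+k-j}}$ possible values. Put $J=T2^{n_0}$. As the network varies, the number of possibilities for runs $0,\dots,k$ together has binary logarithm at most

$$
T\sum_{k'\le k}\sum_{j\le k'}2^{n_0+k'-j}\le4J2^k. \tag{5}
$$

**Accuracy.** Put

$$
E_t=\sum_{s\le t}\frac1{c_sg_s}\sum_{k\ge0}2^{k/2}\|\xi_s^k\|_N .
$$

For a state using only $A_1,\dots,A_t$, Lemma 3.4 gives $\|\mathbf v\|_N\le g(v)R$ and $\sum_k2^{k/2}\|\mathbf v^k-\mathbf v\|_N\le g(v)E_t$. By the triangle inequality,

$$
\sum_{k\ge0}2^{k/2}\|\mathbf v^k-\mathbf v^{k-1}\|_N\le g(v)(R+3E_t). \tag{6}
$$

Now sum the errors in (4), first over $k\ge j$ using (3), and then over $j$ using (6):

$$
\sum_k2^{k/2}\|\xi_t^k\|_N\le2^{-n_0/2}C_0\mathsf w\,c_t\sum_j2^{j/2}\|\Delta_t^j\|_N\le\frac{c_tg_t}{4T}(R+3E_{t-1}).
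$$

Since $E_0=0$, induction gives $E_t\le tR/T$. The outputs $\mathbf o^k$ of the runs therefore converge to $G(\mathbf a)$, and

$$
\sum_k2^{k/2}\|\mathbf o^k-\mathbf o^{k-1}\|_N\le4\Lambda R. \tag{7}
$$

**Union bound.** Hoeffding's inequality gives

$$
\mathbb P\big(|Y(\mathbf o)-Y(\mathbf o')|>x\|\mathbf o-\mathbf o'\|_N/\sqrt N\big)\le2e^{-x^2/2}.
$$

Let $\tau\ge4$. Apply this inequality with $x=\tau\sqrt{J2^k}$ to every possible pair $(\mathbf o^k,\mathbf o^{k-1})$. By (5), the total failure probability is at most

$$
\sum_k2e^{-\tau^2J2^k/4}\le4e^{-\tau^2/4}.
$$

Outside this event, telescoping and (7) give $\sup_G|Y(G(\mathbf a))|\le4\tau\Lambda R\sqrt{J/N}$. Integrate the tail and use $\sqrt J\le6C_0\mathsf wT^{3/2}$. ∎

**Lemma 3.6 (Complexity of the hypothesis classes).** Under Assumptions 2.1 and 2.2,

$$
\mathbb E\sup_{G\in\mathscr G}|Y(G(\mathbf a))|\le\mathfrak C\,R\,r_N .
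$$

*Proof.* Let $P$ project each channel onto $\operatorname{span}(e_1,\dots,e_N)$. Form $G^\flat$ by replacing every $K$ by $PK$. This preserves Assumption 2.1, and

$$
\|K-PK\|_{\rm op}\le B\sqrt{\lambda_N}\le Br_N.
$$

The evaluation of $G^\flat$ is thus a perturbed run of $G$, with $\|\xi_t\|_N\le Br_Ng_tR$ at integral operators and $\xi_t=0$ at matrices. By (2),

$$
\|G(\mathbf a)-G^\flat(\mathbf a)\|_N\le\Lambda T(B/C_k)R\,r_N. \tag{8}
$$

It remains to bound the widths for $G^\flat$. Let $e_{j\iota}$ be $e_j$ placed in channel $\iota$. Condition (S) reads $\sum_{j,\iota}\lambda_j^{-1}\|K^*e_{j\iota}\|^2\le B^2$. With independent standard normal variables $\gamma_{ij\iota}$, the width of $\{PK\mathbf z\}$ is

$$
\mathbb E\sup_K\sum_{j\le N,\,\iota}\Big\langle K^*e_{j\iota},\,N^{-1/2}\sum_i\gamma_{ij\iota}z_i\Big\rangle\le B\Big(m\sum_{j\le N}\lambda_j\Big)^{1/2}\|\mathbf z\|_N,
$$

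by the Cauchy–Schwarz and Jensen inequalities.

For matrices, expand $W$ in the matrix units $U_{\iota\iota'}$. We have $\|W\|_F\le\sqrt m\,C_w$ and $\sum_{\iota,\iota'}\|U_{\iota\iota'}\mathbf z\|_N^2\le m\|\mathbf z\|_N^2$. The same two inequalities bound the width of $\{W\mathbf z\}$ by $mC_w\|\mathbf z\|_N$.

Apply Lemma 3.5 with $\mathsf w=m+\sqrt{mN}\,r_NB/C_k$. Adding (8) and using $r_N\ge N^{-1/2}$ proves the claim. ∎

*Proof of Theorem 3.1.* The map $(a,u)\mapsto\ell(G(a),u)$ is $L_\ell\max\{1,\Lambda\}$-Lipschitz. As in [1], this gives

$$
\Gamma_N(\varepsilon)\le L_\ell\max\{1,\Lambda\}\,\varepsilon+\Gamma_N(0).
$$

Subtracting $\ell(0,u)$ from the loss changes $\Gamma_N(0)$ by a variable of mean zero. Symmetrize, and apply Lemma 3.6 conditionally on the sample with $F_i=(\ell(\cdot,u_i)-\ell(0,u_i))/L_\ell$. Since $\mathbb E\|\mathbf a\|_N\le R_X$, part (i) follows after enlarging the universal constant.

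For (ii), the Gaussian vector $(a_i/\Sigma,\eta_i/\Sigma_\eta)_{i\le N}$, with identically zero components omitted, has weak variance at most one. As a function of this vector, $\Gamma_N(0)$ has Lipschitz constant at most

$$
L_\ell\big((\Lambda+L^\star)\Sigma+\Sigma_\eta\big)/\sqrt N.
$$

Gaussian concentration about the mean proves (ii).

If $\eta=0$, each map $a\mapsto\ell(G(a),G^\star(a))$ is $L_\ell(\Lambda+L^\star)$-Lipschitz. Hence $\Gamma_N(0)\le L_\ell(\Lambda+L^\star)\mathcal W_1(\mu_X,\mu_X^N)$. Using this second bound on the mean gives (iii). ∎

### 3.4. Derivation of Theorem 3.2

We store binary strings in the output of a network and design a loss that reads them. This idea appears in the lower bounds of Feldman [8] and of Magen and Shamir [9]. Here it has to respect the kernel regularity, work for a prescribed Gaussian measure, and operate at many scales at once.

In this subsection, $c$ and $C$ denote positive constants depending only on $\mathscr G$ and $\mu_X$. Under (L), let $V$ be the set of $1$-Lipschitz functions $D\to[-1,1]$, and put $\kappa=1/d$. Under (S), let $V=\{v:\|v\|_\lambda\le1\}$.

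Fix an integer $q\ge\max\{2,4/\kappa\}$. The covariance of $\mu_X$ has infinite rank, and Lipschitz functions are dense in $\mathcal X$. There are therefore continuous linear functionals $\zeta=(\zeta_1,\dots,\zeta_q)$ that are independent standard normal under $\mu_X$, with $\zeta_1=\langle\cdot,\phi\rangle$ for a Lipschitz $\phi$.

**Lemma 3.7 (A subfamily of networks).** There are networks $G_v\in\mathscr G$, $v\in V$, such that

$$
\|G_v(a)-G_{v'}(a)\|\ge c\|v-v'\|\qquad\text{whenever }\zeta_1(a)\ge1.
$$

*Proof.* Let $\mathbf e$ denote the first coordinate vector in any dimension. Choose $t>0$ so small that the parameters below are admissible for all $v\in V$. Unspecified parameters are zero.

- For $\mathscr N$ with $L=0$, take $\mathsf k_0=t\,v(x)\mathbf e\,\phi(y)^\top$.
- For $\mathscr N$ with $L\ge1$, fix $v_0\in V$ with $\sigma(v_0)\ne0$. Take $\mathsf k_0=t\,v_0(x)\mathbf e\,\phi(y)^\top$ and $\mathsf k_L=t\,v(x)v_0(y)\mathbf e\mathbf e^\top$. Take $W_l=t\,\mathbf e\mathbf e^\top$ for $0<l<L$.
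- For $\widetilde{\mathscr N}$ with $Z_l\equiv1$, take $\mathsf k_0=t(1+v(x))\mathbf e\,\phi(y)^\top$.
- For $\widetilde{\mathscr N}$ with $Z_l\equiv0$, take $\mathsf k_0=t\,\mathbf e\,\phi(y)^\top$, and set all other kernels and all matrices to $t\,\mathbf e\mathbf e^\top$. Then multiply $\mathsf k_L$ by $1+v(x)$.

In each case $G_v(a)-G_{v'}(a)=c\,\zeta_1(a)(v-v')\mathbf e$ when $\zeta_1(a)\ge0$. ∎

Identify the label space $\mathcal Y$ isometrically with $\mathcal X\oplus\ell_2(\mathbb N_0)$, and write labels as pairs $(a,y)$.

**Lemma 3.8 (Construction of the loss).** Let $(G_\omega)$ be a countable family in $\mathscr G$. Let $f_\omega(a,y)\in[0,C_1]$ be $C_1$-Lipschitz functions satisfying

$$
|f_\omega(a,y)-f_{\omega'}(a,y)|\le C_1\|G_\omega(a)-G_{\omega'}(a)\|. \tag{9}
$$

There is a $C_1(3+2\Lambda)$-Lipschitz loss with values in $[0,C_1]$ such that

$$
\ell(G_\omega(a),(a,y))=f_\omega(a,y).
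$$

Moreover, if $\omega$ minimizes $\|w-G_\omega(a)\|$, then $\ell(w,(a,y))\ge f_\omega(a,y)$ for every $y$.

*Proof.* Set

$$
\ell(w,(a,y))=\sup_\omega\big\{f_\omega(a,y)-C_1\|w-G_\omega(a)\|\big\}+C_1\inf_\omega\|w-G_\omega(a)\|.
$$

The range and the Lipschitz bound follow directly. At $w=G_\omega(a)$, the infimum vanishes and (9) shows that the supremum equals $f_\omega(a,y)$. For the last claim, insert the minimizing index into the supremum. ∎

A *code* consists of a finite set of levels $I\subset\mathbb N_0$, numbers $\rho_k>0$, and a map $\omega\mapsto v_\omega$ from $\Omega=\prod_{k\in I}\{0,1\}^{2^k}$ to $V$, such that

$$
\|v_\omega-v_{\omega'}\|\ge\sum_{k:\,\omega_k\ne\omega'_k}\rho_k. \tag{10}
$$

**Lemma 3.9 (Existence of codes).** For all large $N$ there is a code with

$$
2^k\le N,\quad \rho_k\le C2^{-\kappa k}\quad(k\in I),\qquad \sum_{k\in I}\rho_k\sqrt{2^k/N}\ge c\,r_N .
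$$

Under (L), there is also a code with a single level $k$ such that $2^k\ge2N$ and $cN^{-1/d}\le\rho_k\le C2^{-\kappa k}$.

The proof is in Appendix B.

*Proof of Theorem 3.2.* It suffices to obtain Lipschitz constants and a noise moment bounded by $C$. Rescaling the labels and the loss by constants then gives the stated normalizations. Take the first code of Lemma 3.9, and write $G_\omega=G_{v_\omega}$.

**Cells in the input space.** For each $k$, divide $[1,2]^q$ into cubes of side $1/n$, where $n=\lceil2^{k/q}\rceil$. Choose $2^k$ of them, with centers $x_{kj}$, and put

$$
\chi_{kj}(a)=\min\big\{1,\,(2-4n|\zeta(a)-x_{kj}|_\infty)_+\big\}.
$$

For fixed $k$, at most one of these functions is nonzero at any point. All of them vanish unless $\zeta_1(a)\ge1$. On $[1,2]^q$, the density of $\zeta$ lies between a positive constant and $1/4$. Hence

$$
c\,2^{-k}\le\mathbb P(\chi_{kj}=1)\le\mathbb P(\chi_{kj}\ne0)\le2^{-k}/4. \tag{11}
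$$

Every combination $\sum_jt_j\chi_{kj}$ with $|t_j|\le1$ is $C2^{\kappa k/4}$-Lipschitz.

**Proof of (i).** Take $G^\star(a)=(a,0)$ and

$$
f_\omega(a,y)=\sum_{k\in I}\rho_k\sum_j\omega_{kj}\chi_{kj}(a). \tag{12}
$$

These functions are bounded and Lipschitz uniformly in $N$, because $\rho_k\le C2^{-\kappa k}$. Condition (9) follows from (10) and Lemma 3.7. Use the loss of Lemma 3.8, and put

$$
S_{kj}=\sum_i\big(\mathbb E\chi_{kj}-\chi_{kj}(a_i)\big).
$$

Optimizing each bit of $\omega$ gives $\Gamma_N(0)\ge N^{-1}\sum_{k,j}\rho_k(S_{kj})_+$.

Let $s^2=\mathbb ES_{kj}^2$. By (11),

$$
s^2\ge N\,\mathbb P(\chi_{kj}=1)\,\mathbb P(\chi_{kj}=0)\ge cN2^{-k}\ge c.
$$

Also $\mathbb ES_{kj}^4\le s^2+3s^4$. Hölder's inequality therefore gives

$$
2\,\mathbb E(S_{kj})_+=\mathbb E|S_{kj}|\ge s^3/(\mathbb ES_{kj}^4)^{1/2}\ge c\sqrt{N2^{-k}}.
$$

Summing, we obtain $\mathbb E\,\Gamma_N(0)\ge c\sum_k\rho_k\sqrt{2^k/N}\ge c\,r_N$. This proves (i) when $\varepsilon\le r_N$.

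When $\varepsilon>r_N$, take instead $G^\star=0$ and $\ell(w,u)=\|w\|$. Let $\nu$ be the law of $((1+t)a,0)$, where $t=\varepsilon/\mathbb E\|a\|$. Then $\mathcal W_1(\nu,\mu)\le\varepsilon$. Lemma 3.7 provides a fixed $G$ with $\mathbb E\|G(a)\|>0$. Since $G$ is positively homogeneous,

$$
\mathbb E\,\Gamma_N(\varepsilon)\ge\mathcal L_\nu(G)-\mathcal L_\mu(G)=t\,\mathbb E\|G(a)\|\ge c\,\varepsilon .
$$

**Proof of (ii).** We use Assouad's method [11]. Put $\tau_k=2^{-\kappa k/2}$ and, for $k\in I$, $\beta_k=\sqrt{2^k/N}\le1$. Let $\eta=(0,(\tau_k\gamma_k)_{k\ge0})$, with independent standard normal $\gamma_k$. For $\theta\in\Omega$, define $G_\theta^\star(a)=(a,y^\theta(a))$ by

$$
y_k^\theta(a)=\tau_k\beta_k\sum_j(2\theta_{kj}-1)\chi_{kj}(a)\quad(k\in I),
$$

with all other coordinates zero. Writing $\Phi$ for the standard normal distribution function, set

$$
f_\omega(a,y)=\sum_{k\in I}\rho_k\sum_j\chi_{kj}(a)\,\big|\omega_{kj}-\Phi(y_k/\tau_k)\big| .
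$$

The sums $\sum_k\tau_k2^{\kappa k/4}$ and $\sum_k\rho_k/\tau_k$ are bounded by $C$. Thus $G_\theta^\star$ and $f_\omega$ are $C$-Lipschitz, and $\mathbb E\|\eta\|^2\le C$. Condition (9) holds as before, so we use the loss of Lemma 3.8.

Given an estimator, let $\hat\omega(a)$ be the first minimizer of $\|\widehat G(a)-G_\omega(a)\|$. Recall that $\mathbb E\,\Phi(x+\gamma_k)=\Phi(x/\sqrt2)$. Conditionally on a test input $a$, using the wrong bit at $(k,j)$ therefore increases the mean of $f_\omega$ by

$$
\rho_k\chi_{kj}(a)\Big(2\Phi\big(\beta_k\chi_{kj}(a)/\sqrt2\big)-1\Big).
$$

This quantity is nonnegative, and it is at least $\rho_k\beta_k/2$ when $\chi_{kj}(a)=1$. By the last claim of Lemma 3.8, under the target $G_\theta^\star$,

$$
\mathcal L_\mu(\widehat G)-\mathcal L_\mu(G_\theta)\ge\frac12\sum_{k,j}\rho_k\beta_k\,\mu_X\{a:\chi_{kj}(a)=1,\ \hat\omega_{kj}(a)\ne\theta_{kj}\}. \tag{13}
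$$

If two parameters differ only at $(k,j)$, the Kullback–Leibler divergence between their sample laws is

$$
2N\beta_k^2\,\mathbb E\chi_{kj}^2\le1/2,
$$

by (11). Pinsker's inequality bounds their total variation distance by $1/2$. For uniform $\theta$ and each fixed $a$, we thus have $\hat\omega_{kj}(a)\ne\theta_{kj}$ with probability at least $1/4$. Averaging (13) and using (11) gives the lower bound $c\sum_k\rho_k\beta_k\ge c\,r_N$.

**Proof of (iii).** Use $G^\star(a)=(a,0)$ and (12) with the single-level code. Set $\omega_{kj}=0$ if $\chi_{kj}(a_i)\ne0$ for some $i$, and $\omega_{kj}=1$ otherwise. The empirical risk vanishes. At least $2^k-N\ge2^{k-1}$ bits equal one, so (11) gives $\mathcal L_\mu(G_\omega)\ge c\rho_k\ge cN^{-1/d}$. ∎

*Proof of Proposition 3.3.* The class is given by (S) with $\lambda_j\equiv1$ and $B=C_k$. Lemmas 3.7 and 3.8 did not use decay of the weights, so they still apply, with $V$ the unit ball of $L^2(D)$.

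Let $\omega$ range over the nonempty finite subsets of a countable dense subset of $\mathcal X$. Choose orthonormal functions $v_\omega$, and set

$$
G^\star(a)=(a,0),\qquad f_\omega(a,y)=\min\{1,\ \operatorname{dist}(a,\omega),\ (\zeta_1(a)-1)_+\}.
$$

Condition (9) holds for the networks $G_{v_\omega}$, so Lemma 3.8 provides a loss.

Put $t=\min\{1,\psi^{-1}(\log(100N))\}$. By Anderson's inequality, the balls of radius $t$ around the sample inputs have total mass at most $Ne^{-\psi(t)}\le0.01$. On the other hand, $\mathbb P(\zeta_1\ge2)>0.02$. Letting $\omega$ approach $\{a_1,\dots,a_N\}$ gives $\Gamma_N(0)\ge0.01\,t$. Rescaling the loss completes the proof. ∎

## 4. Generalization error of the networks

### 4.1. Related work

Rademacher bounds are known for Fourier neural operators [13], DeepONets [14] and encoder–decoder variation classes [15]. Shamir [16] proves width-independent bounds for scalar-output networks under Frobenius and operator norm constraints. Park and Muandet [17] study the metric entropy of smooth vector-valued classes. In our setting the kernels are free functions and the loss is an arbitrary Lipschitz function of the whole output field. To our knowledge, [1] has the best previously stated rates for this setting.

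Recovering an arbitrary Lipschitz operator admits no polynomial rate [18, 19], whereas holomorphic operators [20] and wavelet-compressible linear operators [21] do admit one. Our upper bounds are consistent with those obstructions because they control the gap and the excess risk over $\mathscr G$. They do not bound the error of approximating $G^\star$ by $\mathscr G$.

### 4.2. Rademacher complexity

**Corollary 4.1.** Let Assumptions 2.1 and 2.2 hold. Suppose that $\ell$ is $\rho$-Lipschitz in its first argument, $|\ell(0,u_i)|\le R_u$ and $\|a_i\|\le C_a$. Then

$$
\mathbb E_\epsilon\sup_{G\in\mathscr G}\Big|\frac1N\sum_i\epsilon_i\,\ell(G(a_i),u_i)\Big|\le\rho\,\mathfrak C(C_a+b)\,r_N+\frac{R_u}{\sqrt N}.
$$

For the classes in Theorem 3.2, the order $r_N$ cannot be improved.

*Proof.* Subtract $\ell(0,u_i)$ and apply Lemma 3.6. The subtracted terms contribute at most $R_u/\sqrt N$.

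For sharpness, note that the proof of Theorem 3.2(i) at $\varepsilon=0$ used the law of $a$ only through the density bounds for $\zeta$ on $[1,2]^q$. These bounds also hold for

$$
a=\frac{C_a}{2\sqrt q}\sum_{i\le q}\zeta_i\phi_i,
$$

with orthonormal Lipschitz functions $\phi_i$ and $\zeta$ uniform on $[0,2]^q$. The losses in that proof are bounded uniformly in $N$. Symmetrization turns the lower bound on the gap into one on the expected Rademacher complexity. ∎

### 4.3. Stochastic depth

Let $Z_l\equiv1$. Let the switches $X_l\sim\operatorname{Ber}(p_l)$ be independent of one another and of the data, with $p_0=1$. The depth-uniform polynomial bound proved in [1, Section 8] takes $p_l=x_l/L^{1/(\hat d+1)}$ with $(x_l)$ summable. We show that summability of $(p_l)$ is the exact condition.

**Corollary 4.2.** Let Assumptions 2.1 and 2.2 hold with $\sigma(0)=0$, and put $\Lambda_0=(1+C_w^{M+1}C_\sigma^M)(1+C_kC_\sigma)$. Averaging over the data and the switches,

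$$
\mathbb E\,\Gamma_N(\varepsilon)\le L_\ell\exp\Big(2\Lambda_0\sum_{l\le L}p_l\Big)\Big[\varepsilon+C(M+2)^{3/2}\Big(m+\frac{\sqrt mB}{C_k}\Big)R_X\,r_N\Big].
$$

Conversely, let $\sigma$ be the ReLU and let $\mu_X\ne\delta_0$ be centered Gaussian. If $\sum_{l\ge0}p_l=\infty$, there is a fixed $1$-Lipschitz loss for which $\mathbb E\,\Gamma_N(0)\to\infty$ as $L\to\infty$, for every $N$.

*Proof.* Let $n=\sum_lX_l$, so that $\Lambda=\Lambda_0^n$ and $T=(M+2)n$. Apply Theorem 3.1(i) conditionally on the switches. The upper bound follows from $n^{3/2}\le2^n$ and

$$
\mathbb E(2\Lambda_0)^n=\prod_l\big(1+(2\Lambda_0-1)p_l\big)\le\exp\Big(2\Lambda_0\sum_lp_l\Big).
$$

For the converse, choose a channel $\iota$ for which $a^{(\iota)}$ is not almost surely zero. Put $\ell(w,u)=\|\sigma(w^{(\iota)})\|$. Zero parameters give the identity network; call its gap $U$. The variable $\|\sigma(a^{(\iota)})\|$ is nonconstant, because $\mu_X$ is symmetric and has $0$ in its support. Thus $\mathbb EU=0$ and $\mathbb EU_+>0$.

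Now keep the kernels zero, and choose matrices with a single entry $C_w$ that route channel $\iota$ through each $f_l$ and back to itself. Each active block multiplies the positive part of that channel by $1+C_w^{M+1}$. Hence $\Gamma_N(0)\ge\max\{U,(1+C_w^{M+1})^nU\}$, and

$$
\mathbb E\,\Gamma_N(0)\ge\Big(\prod_{l\le L}(1+C_w^{M+1}p_l)-1\Big)\mathbb EU_+\longrightarrow\infty.\qquad∎
$$

## 5. Summary and discussion

For the neural operators of [1], the worst-case out-of-distribution gap has order $\varepsilon+r_N$. The rate is set by the regularity of the kernels in their output variable, and the Gaussian measure affects only the constants. The same rate governs the Rademacher complexity and the minimax excess risk.

The lower bounds are proved for the ReLU, and the losses in Theorem 3.2 depend on $N$. They leave room for faster rates with a particular loss, such as the $L^2$ error. We do not claim that the dependence of $\mathfrak C$ on width and depth is optimal.

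## Appendix A. Preliminaries

We use the following classical results.

**Majorizing measure theorem [7].** There is a universal $C_0\ge1$ with the following property. Every nonempty bounded subset $S$ of a Euclidean space contains sets $S_n$ with $|S_n|\le2^{2^n}$ and

$$
\sup_{x\in S}\sum_{n\ge0}2^{n/2}\operatorname{dist}(x,S_n)\le C_0\,\mathbb E\sup_{x\in S}\langle\gamma,x\rangle .
$$

**Gaussian concentration and Anderson's inequality [12].** Let $Z$ be a centered Gaussian vector with weak variance $\Sigma$ in a separable Hilbert space. If $F$ is $1$-Lipschitz, then $\mathbb P(F(Z)>\mathbb EF(Z)+t)\le e^{-t^2/(2\Sigma^2)}$. Also, $\mathbb P(\|Z-x\|\le t)\le\mathbb P(\|Z\|\le t)$ for every $x$.

**Varshamov–Gilbert bound [11, Lemma 2.9].** For $n\ge8$, the cube $\{0,1\}^n$ contains at least $2^{n/8}$ words at pairwise Hamming distance at least $n/8$.

**Lemma A.1.** Condition (L) implies (S) with $\lambda_j=j^{-2/d}$ and $B=C_Dm(C_\alpha+C_\beta)$. The basis and $C_D$ depend only on $D$.

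*Proof.* Let $Q\supset D$ be a cube. The restriction map $H^1(Q)\to L^2(D)$ has dense range. Its singular values satisfy $s_j\le C_Dj^{-1/d}$, because those of the embedding $H^1(Q)\to L^2(Q)$ do, as the cosine basis shows. Its left singular vectors form an orthonormal basis $(e_j)$ with

$$
\sum_js_j^{-2}\langle f|_D,e_j\rangle^2\le\|f\|_{H^1(Q)}^2.
$$

By McShane's extension and truncation, each $\mathsf k_{\iota\iota'}(\cdot,y)$ extends to $Q$ with the same supremum and Lipschitz bounds. The extension has squared $H^1$ norm at most $|Q|(C_\alpha^2+C_\beta^2)$. Integrate the resulting inequality in $y$, and sum over at most $m^2$ entries. ∎

## Appendix B. Proof of Lemma 3.9

### B.1. Condition (S)

Let $k_N=\lfloor\log_2N\rfloor$. For $0\le k\le k_N$, put

$$
t_k=\frac{2^{k/2}\lambda_{2^{k+1}}}{\sqrt S},\qquad S=\sum_{k\le k_N}2^k\lambda_{2^{k+1}}.
$$

Then $\sum_kt_k^2/\lambda_{2^{k+1}}=1$ and $\sum_k2^{k/2}t_k=\sqrt S$. The first identity gives $t_k\le C2^{-\kappa k}$. Monotonicity of the weights gives

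$$
Nr_N^2\le1+2S\le(2+\lambda_2^{-1})S.
$$

We keep only the levels beyond which the radii decay geometrically:

$$
I=\{k\le k_N:\ 2^{k/4}t_k\ge2^{k'/4}t_{k'}\text{ for all }k\le k'\le k_N\}.
$$

For $k\in I$, summing a geometric series gives $\sum_{k'\ge k}t_{k'}\le7t_k$.

For any $k$, let $k^*\ge k$ maximize $2^{k'/4}t_{k'}$ over $k\le k'\le k_N$. Then $k^*\in I$ and $2^{k/2}t_k\le2^{-(k^*-k)/4}2^{k^*/2}t_{k^*}$. Summing over $k$ yields

$$
\sum_{k\in I}2^{k/2}t_k\ge\sqrt S/7.
$$

By volume comparison, the unit ball of $\operatorname{span}\{e_j:2^k\le j<2^{k+1}\}$ contains $2^{2^k}$ points at pairwise distance at least $1/2$. Label them $x_k(\omega_k)$, and set

$$
v_\omega=\sum_{k\in I}t_kx_k(\omega_k),\qquad\rho_k=t_k/14.
$$

We have $\|v_\omega\|_\lambda^2\le\sum_kt_k^2/\lambda_{2^{k+1}}=1$, so $v_\omega\in V$. If $\omega$ and $\omega'$ first differ at level $k$, orthogonality gives

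$$
\|v_\omega-v_{\omega'}\|\ge t_k/2\ge\sum_{k'\in I,\ k'\ge k}\rho_{k'}.
$$

This proves (10). Finally, $\sum_{k\in I}\rho_k\sqrt{2^k/N}\ge\sqrt{S/N}/98\ge c\,r_N$.

### B.2. Condition (L)

We construct $2$-Lipschitz functions on $[0,1]^d$ that vanish on its boundary. To obtain elements of $V$, move them to a fixed cube inside $D$, extend by zero, and multiply by a constant. This changes all $\rho_k$ by one fixed factor.

Let $h:[0,1]\to\mathbb R$ be continuous with $h(0)=0$, and with slopes

$$
+1,\,-1,\,-1,\,+1,\,-1,\,+1,\,+1,\,-1
$$

on the eight consecutive intervals of length $1/8$. Then $h(1)=0$, $|h|\le1/8$ and $\int h^2=1/192$. The function $h$ has mean zero and is symmetric about $1/2$, so it is orthogonal to affine functions.

A cube of *generation* $i$ is a cell of the grid of side $8^{-i}$. For such a cube $Q$ with lower corner $x^Q$, put

$$
\vartheta_Q(x)=8^{-i}\prod_{n=1}^dh\big(8^i(x_n-x_n^Q)\big)\quad\text{on }Q,
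$$

and $\vartheta_Q=0$ elsewhere. Then $|\nabla\vartheta_Q|\le1$ and $\|\vartheta_Q\|^2=192^{-d}8^{-2i}|Q|$.

**One generation.** For $i\ge2$, put $n_i=8^{di}/2$ and $k_i=3di-4$, so that $2^{k_i}=n_i/8$. Take any list of $n_i$ cubes of generation $i$. By the Varshamov–Gilbert bound, the strings in $\{0,1\}^{2^{k_i}}$ can be assigned subsets of the list so that any two subsets differ in at least $n_i/8$ cubes. Encode a string by the sum of $\vartheta_Q$ over its subset. The encodings are $1$-Lipschitz, and any two are at distance at least

$$
\tfrac14\,192^{-d/2}\,8^{-i}. \tag{14}
$$

This gives a single-level code with $\rho_{k_i}\asymp2^{-k_i/d}$. Three choices of $i$ cover all but one case of the lemma:

- For $d=1$, take $i=2$.
- For $d\ge3$, take the largest $i$ with $2^{k_i}\le N$.
- For the final assertion of the lemma, in any dimension, take the smallest $i$ with $2^{k_i}\ge2N$.

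**Many generations in dimension two.** We adapt the multiscale stopping construction behind the matching lower bound of Ajtai, Komlós and Tusnády [10]; see also [7].

On a square $Q$, every $\vartheta_{Q'}$ of an earlier generation is affine in each variable separately. Since $h$ is orthogonal to affine functions, the functions $\vartheta_Q$ are pairwise orthogonal. Since $\int h'=0$, their gradients are also pairwise orthogonal. Moreover, $\|\nabla\vartheta_Q\|^2=|Q|/96$.

Let $i_N$ be the largest $i$ with $2^{k_i}\le N$, and put $\alpha=i_N^{-1/2}$. Starting from $v^{(1)}=0$, we construct $v^{(i)}$ for $i=2,\dots,i_N$. Call a square of generation $i$ *good* if $|\nabla v^{(i-1)}|\le1$ throughout its interior. List the first $n_i$ good squares in a fixed order. Obtain $v^{(i)}$ by adding to $v^{(i-1)}$ the encoding of $\omega_{k_i}$ on this list, multiplied by $\alpha$.

We check that there are enough good squares. By orthogonality of the gradients,

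$$
\|\nabla v^{(i-1)}\|^2\le i_N\alpha^2/96=1/96.
$$

On a square of generation $i$, each partial derivative of $v^{(i-1)}$ is an affine function of one variable. On an interval, the maximum of the square of an affine function is at most four times its mean square. A bad square $Q$ therefore contributes at least $|Q|/4$ to $\|\nabla v^{(i-1)}\|^2$. The bad squares have total area at most $1/24$, so more than half of the squares are good.

We modify only good squares, so induction gives $|\nabla v^{(i)}|\le1+\alpha\le2$. Set $v_\omega=v^{(i_N)}$.

Suppose that $\omega$ and $\omega'$ first differ at level $k_i$. Their constructions then use the same list at generation $i$. Orthogonality and (14) give

$$
\|v_\omega-v_{\omega'}\|\ge\alpha\,8^{-i}/768.
$$

Thus (10) holds with $\rho_{k_i}=\alpha\,8^{-i}/1000$, and $\rho_{k_i}\le C2^{-k_i/2}$. Since $2^{k_i/2}=8^i/4$ and $i_N\asymp\log N$,

$$
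\sum_{i=2}^{i_N}\rho_{k_i}\sqrt{\frac{2^{k_i}}N}=\frac{\alpha\,(i_N-1)}{4000\sqrt N}\ge c\sqrt{\frac{\log N}N}.\qquad∎
$$
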